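# Byzantine-Resilient Federated Estimation of Nested Principal Subspaces and of Individual Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace-Median resiliently estimates a principal subspace whose dimension is fixed in advance. PCA, however, returns an ordered orthonormal basis. We ask whether such a basis can be aggregated so that each part of it keeps the accuracy that the good nodes have on that part, when these accuracies are unknown and arbitrarily different.

For the leading subspaces the answer is yes. For every $r$ at once, if more than half of the nodes are within $\delta_r$ of a target at rank $r$, then the first $r$ columns of our output are within $92\delta_r$ of it. The distance is the Frobenius or the spectral subspace distance, chosen beforehand.

For individual columns the answer depends on the Byzantine fraction $\tau<1/2$. A second algorithm, which is given $\tau$, loses a factor $O(1/\sqrt{1-2\tau})$ on each column. No rule with orthonormal output and a dimension-free constant can improve this order as $\tau\to1/2$. Both algorithms need one round of communication.

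## I. INTRODUCTION

In federated PCA, each of $L$ nodes computes eigenvectors from its own data and a center combines them. A fraction $\tau$ of the nodes may be Byzantine. For this setting Singh and Vaswani [1] introduced Subspace-Median. If 60% of the reported $r$-dimensional subspaces are within $\delta$ of the truth, its output is within $23\delta$.

The rank $r$ is often chosen only after the eigenvectors have been computed, by truncating the basis. The accuracy $\delta_r$ of a good node depends on the $r$-th eigenvalue gap, so it can change by orders of magnitude from one rank to the next. Running Subspace-Median once per rank selects different nodes at different ranks, and the outputs need not be nested. Running it once per eigenvector gives vectors that need not be orthogonal. This leads to our question.

*Is there one ordered orthonormal basis that is resilient at every rank, at that rank's own accuracy? Is there one that is resilient in every column?*

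### A. Existing Work

*1) Resilient estimation at one rank.* The smallest-ball rule of Nemirovski and Yudin [2] has error $3\delta$ under any honest majority. Charisopoulos and Damle [3] follow it with alignment and filtering. Liu and Weng [4] use a Huber version of projection averaging [5]. In [3], [4] the error improves with $L$, but the rank is fixed.

*2) Aggregating covariance matrices.* The geometric median of covariance matrices [6] and the depth estimator of [4] do give ordered eigenvectors. They use $n\times n$ matrices from each node. Their guarantees also need the covariances of the good nodes to be close, and not only their eigenspaces.

*3) Nested subspaces.* The lack of nestedness is a known drawback of robust subspace fitting [7], [8]. Those works fit subspaces to one set of points, whereas our inputs are ordered bases. The closest aggregator is the chordal flag-median of Mankovich and Birdal [9]. We show that it has no guarantee of the kind sought here. When all input columns are coordinate vectors, the inputs are rankings, and the analogue of our first algorithm is median rank aggregation [10].

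### B. Our Contributions

Our first contribution is *Nested-Median* (Theorem 3.3). Under any honest majority, it is resilient at all ranks at once with an absolute constant. It is told neither $\tau$ nor the $\delta_r$. We know of no earlier rule that achieves this with any finite constant, even one that depends on the dimension.

Our second contribution is *Frame-Median* (Theorem 4.1). Given $\tau$, it is resilient in all columns at once with constant $5+5\sqrt{(1-\tau)/(1-2\tau)}$. Theorem 4.2 gives a lower bound of the same order when $1/(1-2\tau)$ is an integer $k\ge2$ and the dimension is $2k$. Thus nestedness costs a bounded factor up to the breakdown point, while orthogonality of the components does not.

We also give a one-round median-of-means version for sub-Gaussian PCA (Corollary 5.2). There the nodes may have different eigenvalues.

### C. Novelty of the techniques

At different ranks, different nodes look trustworthy. We cut each node's basis back to the last rank at which it was trusted, and then average the projection matrices. The averages increase with $r$. Because any two majorities intersect, they stay almost inside the correct subspaces. A greedy step rounds them to nested projections, and a gluing step over dyadic scales handles unequal accuracies.

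Part (a) of the rounding lemma is a form of a classical fact: a nonnegative subspace of an indefinite form extends to a maximal one [11]. We prove it with shorted operators [12]. Frame-Median uses Douglas' factorization [13] and a polar decomposition; see [14] for a related use of the latter.

### D. Organization

Sec. II sets up the problem. Secs. III and IV treat nested subspaces and individual components. Sec. V covers PCA. Proofs are in Sec. VI.

## II. PROBLEM SET-UP AND NOTATION

### A. Problem setup

A *basis matrix* is an $n\times R$ matrix with orthonormal columns, $R\le n$. Node $\ell\in[L]$ sends a basis matrix $U_\ell=[u_{\ell,1},\dots,u_{\ell,R}]$, for example its top $R$ eigenvectors in order. The center replaces any malformed message by an arbitrary basis matrix. It must output a basis matrix $U_{out}$.

**Assumption 1.** At most $f=\tau L$ nodes are Byzantine, where $f$ is an integer and $\tau<1/2$. They know all the data and the algorithm, and they may collude.

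### B. Notation

$U[r]$ is the span of the first $r$ columns of $U$, and $U[0]=\{0\}$. For a subspace $V$, $P_V$ is its projection matrix and $P_V^\perp=I-P_V$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For subspaces of any dimensions, let
$$SD_F(V,W)=\|P_V^\perp P_W\|_F,\qquad SD_2(V,W)=\|P_V^\perp P_W\|.$$
We write $SD$ for either one, fixed throughout. For two vectors, $SD$ is the sine of the angle between them.

For $M\succeq0$, let $\nu(M)=\operatorname{tr}M$ in the Frobenius case and $\nu(M)=\|M\|$ in the spectral case. Then $\nu$ is monotone and subadditive, and
$$SD(V,W)^2=\nu(P_V^\perp P_WP_V^\perp)=\nu(P_WP_V^\perp P_W).$$

We use three standard facts.

- **(S1)** $SD(V,W)\le SD(V,X)+SD(X,W)$. Enlarging $V$ or shrinking $W$ cannot increase $SD(V,W)$.
- **(S2)** $SD(V,W)=SD(W,V)$ if $\dim V=\dim W$.
- **(S3)** $SD(V,W_1\oplus W_2)^2\le SD(V,W_1)^2+SD(V,W_2)^2$ if $W_1\perp W_2$.

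Finally, $\psi(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, and $C$ denotes numerical constants.

## III. RESILIENT ESTIMATION OF NESTED SUBSPACES

### A. Two subroutines

**Round$(A_1,\dots,A_R;c)$.** The input is a chain $0\preceq A_1\preceq\dots\preceq A_R$ and a number $c>0$. Keep a list of vectors, initially empty, and let $N$ be its span. For $r=1,\dots,R$, as long as some unit vector $u\perp N$ satisfies $c(P_N+uu^\top)\preceq A_r$, append it. Then complete the list to an orthonormal basis and return its first $R$ vectors.

**Lemma 3.1 (Rounding).** *Let $F$ be the output, and let $N_r$ be the span of the list after step $r$.*

*(a) $cP_{N_r}\preceq A_r$, and $\dim N_r$ is the number of eigenvalues of $A_r$ that are at least $c$.*

*(b) Suppose $A_r\succeq\gamma B$ with $\gamma>c$ and $0\preceq B\preceq I$. Then every $r$-dimensional $V$ satisfies*
$$SD(V,F[r])^2\le\frac{\nu(P_V^\perp A_rP_V^\perp)}{c}+\frac{\nu(P_V(I-B)P_V)}{1-c/\gamma}.$$

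**Glue.** Let $w_1,\dots,w_R\ge0$. Round each positive $w_r$ up to an integer power of two, and leave zeros unchanged. The distinct values $\eta_1>\dots>\eta_J$ are the *scales* of $w$. The input is one basis matrix $F^\eta$ for each scale $\eta$.

Start with $H=F^{\eta_1}$. For $j=2,\dots,J$, do the following.

1. Let $T_j=\{r:w_r\le\eta_j\}$.
2. For each $r$, let $W_r=F^{\eta_j}[b]$, where $b$ is the least element of $T_j$ with $b\ge r$. If there is none, let $W_r$ be the whole space.
3. Replace $H=[h_1,\dots,h_R]$ by the Gram–Schmidt orthonormalization of $P_{W_1}h_1,\dots,P_{W_R}h_R$. If the $r$-th vector lies in the span built so far, use instead any vector of $W_r$ outside that span. One exists because $\dim W_r\ge r$.

Return $H$.

**Lemma 3.2 (Gluing).** *Let $Q_r$, $r\in[R]$, be any subspaces with $\dim Q_r=r$. Suppose that $SD(Q_r,F^\eta[r])\le\alpha\eta$ for every scale $\eta$ and every $r$ with $w_r\le\eta$. Then $SD(Q_r,H[r])\le10.5\,\alpha w_r$ for all $r$.*

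### B. Proposed solution: Nested-Median

**Algorithm 1: Nested-Median**

**Nodes** $\ell=1,\dots,L$: send $U_\ell$.

**Central Server:**

1. For each $r$, find the smallest $SD$-ball that is centered at one of $U_1[r],\dots,U_L[r]$ and contains more than $L/2$ of them. Call its center $Q_r$, its radius $\rho_r$, and the set of nodes in it $G_r$.
2. For each scale $\eta$ of $(\rho_1,\dots,\rho_R)$:
   - let $s(\ell,r)$ be the largest $s\le r$ with $\rho_s\le\eta$ and $\ell\in G_s$, or $0$ if there is none;
   - set $A_r=\frac1L\sum_\ell P_{U_\ell[s(\ell,r)]}$ and $F^\eta=\text{Round}(A_1,\dots,A_R;2/5)$.
3. Output the result of Glue applied to the $F^\eta$, with $w_r=\rho_r$.

**Theorem 3.3 (Nested-Median).** *For any inputs, the following holds for every $r\in[R]$, every $r$-dimensional subspace $V$ and every $\delta\ge0$. If $SD(V,U_\ell[r])\le\delta$ for more than $L/2$ nodes, then*
$$SD(V,U_{out}[r])\le92\,\delta.$$

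The majority may change with $r$, so no node needs to be accurate at all ranks.

The communication cost is $nR$ per node. The center can work inside the span of the received columns. Its cost is then $O(nL^2R^2)$, plus a number of standard matrix operations of size at most $LR$ that is polynomial in $L$ and $R$.

**Corollary 3.4.** *Let Assumption 1 hold and let $0<p<1/2-\tau$. Let $V_r^*$, $r\in[R]$, be subspaces with $\dim V_r^*=r$. Suppose that the $L$ estimates before the attack are independent and satisfy $\Pr(SD(V_r^*,U_\ell[r])\le\delta_r)\ge1-p$ for all $\ell,r$. Then, with probability at least $1-R\exp(-L\psi(1/2-\tau,p))$, we have $SD(V_r^*,U_{out}[r])\le92\delta_r$ for all $r$.*

### C. Alternate solutions, and why they fail

Call a deterministic rule *exact* if $U_{out}[r]=V$ whenever more than half of the $U_\ell[r]$ equal $V$. A rule that satisfies Theorem 3.3 with any finite constant is exact.

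**Proposition 3.5.** *Let $L=3$. None of the following is exact.*

1. *A rule whose first output column depends only on the first input columns ($n=3$, $R=2$). This includes Subspace-Median with deflation.*
2. *A rule that outputs one of its inputs ($n=R=6$).*
3. *The chordal flag-median [9], which minimizes $\sum_\ell\big(\sum_jSD(u_j,u_{\ell,j})^2\big)^{1/2}$ over basis matrices $[u_1,\dots,u_R]$ ($n=R=6$).*

## IV. RESILIENT ESTIMATION OF INDIVIDUAL COMPONENTS

A single eigenvector can be much more accurate than the leading subspaces on either side of it. Theorem 3.3 therefore does not answer the second question.

### A. Proposed solution: Frame-Median

**Algorithm 2: Frame-Median** (parameter $f$)

**Nodes** $\ell=1,\dots,L$: send $U_\ell$.

**Central Server:**

1. For each $j$, find the smallest $SD$-ball that is centered at one of $u_{1,j},\dots,u_{L,j}$ and contains at least $L-f$ of them. Call its center $q_j$ and its radius $\rho_j$. Let $G_j$ be a set of exactly $L-f$ nodes in it.
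2. Flip signs so that $u_{\ell,j}^\top q_j\ge0$ for all $\ell,j$. Let $m_j$ be the mean of $u_{\ell,j}$ over $\ell\in G_j$, and let $M=[m_1,\dots,m_R]$.
3. Form the $R\times R$ matrix
$$Z_{ij}=-\frac1{2|G_i\cap G_j|}\sum_{\ell\in G_i\cap G_j}(u_{\ell,i}+m_i)^\top(u_{\ell,j}-m_j).$$
4. Let $X=M(I+Z)^\dagger$, where $\dagger$ is the pseudo-inverse. Output a basis matrix $U_{out}$ with $X=U_{out}(X^\top X)^{1/2}$.

**Theorem 4.1 (Frame-Median).** *Let $\tau=f/L<1/2$ and $\Lambda=\sqrt{(1-\tau)/(1-2\tau)}$. For any inputs, the following holds for every $j\in[R]$, every unit vector $v$ and every $\delta\ge0$. If $SD(v,u_{\ell,j})\le\delta$ for at least $L-f$ nodes, then*
$$SD(v,u_{out,j})\le5(1+\Lambda)\,\delta.$$

For $\tau\le0.4$, the range considered in [1], the constant is below $14$.

### B. Lower bound

**Theorem 4.2.** *Let $k\ge2$ be an integer, $n=R=L=2k$ and $f=k-1$, so that $1-2\tau=1/k$. Suppose that a rule outputs a basis matrix and satisfies Theorem 4.1 with a constant $C_0$ in place of $5(1+\Lambda)$. Then*
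$$C_0\ge\frac1{2\sqrt{1-2\tau}}.$$

**Remark 4.3.** No finite constant is possible for the spans of *all* sets of columns. Take the three inputs $[e_4,e_1,e_2]$, $[e_1,e_4,e_3]$ and $[e_2,e_3,e_4]$. On the column sets $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, the majority spans are $\operatorname{span}(e_1,e_4)$, $\operatorname{span}(e_2,e_4)$ and $\operatorname{span}(e_3,e_4)$. Together they span four dimensions, which three output columns cannot do.

## V. RESILIENT FEDERATED PCA

### A. Nested-Mean

Gaining accuracy from many nodes requires an averaging step. The top eigenspaces of the averaged projections [5] need not be nested, but the two subroutines repair this at a second-order cost. This section uses $SD_F$.

Given $U_1,\dots,U_g$, let $A_r=\frac1g\sum_\ell P_{U_\ell[r]}$. Let $Q_r$ be a top-$r$ eigenspace of $A_r$, and let $w_r=\operatorname{tr}(P_{Q_r}^\perp A_r)$. For each scale $\eta$ of $w$, let $F^\eta=\text{Round}(A_1,\dots,A_R;c)$, with $c=1-\eta$ if $\eta\le1/4$ and $c=1/2$ otherwise. *Nested-Mean* is the result $H$ of gluing the $F^\eta$.

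**Lemma 5.1.** *For every $r$ and every $r$-dimensional $V$,*
$$SD_F(V,H[r])\le\|P_V^\perp A_rP_V\|_F+\frac{34}g\sum_{\ell=1}^gSD_F(V,U_\ell[r])^2.$$

### B. Guarantee for PCA

Each node $\ell$ holds $\tilde q\ge n$ i.i.d. zero-mean vectors with covariance $\Sigma_\ell$ and sub-Gaussian norm at most $K\|\Sigma_\ell\|^{1/2}$. Different nodes are independent. A good node sends the top $R$ eigenvectors of its sample covariance $\Phi_\ell$.

Call a rank $r\le\min(R,n-1)$ *shared* if all the $\Sigma_\ell$ have a positive gap $\Delta_{\ell,r}=\sigma_r(\Sigma_\ell)-\sigma_{r+1}(\Sigma_\ell)$ and the same top-$r$ eigenspace $V_r^*$. For such $r$, put
$$\delta_r=K^2\max_\ell\frac{\|\Sigma_\ell\|}{\Delta_{\ell,r}}\sqrt{\frac{nr}{\tilde q}}.$$
The center knows neither the shared ranks nor the $\delta_r$.

**Corollary 5.2.** *Let Assumption 1 hold.*

1. *With probability at least $1-2Le^{-n}$, Nested-Median satisfies $SD_F(V_r^*,U_{out}[r])\le C\delta_r$ at every shared rank.*
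2. *(Median of means.) Let $0<p\le1/2$ and suppose $\tilde L:=\max(4f,\lceil23\log(R/p)\rceil)\le L$. Form $\tilde L$ disjoint groups of $\lfloor L/\tilde L\rfloor$ nodes. Apply Nested-Mean to each group and Nested-Median to the results. With probability at least $1-p$, at every shared rank,*
$$SD_F(V_r^*,U_{out}[r])\le C\Big(\delta_r\sqrt{\tau+\frac{\log(R/p)}L}+\delta_r^2\Big).$$

### C. Comparisons

| Method | Error factor | Holds for | Byzantine fraction |
|---|---|---|---|
| Subspace-Median [1] | $23$ | one rank | $\le0.4$ |
| Smallest ball [2], [3] | $3$ | one rank | $<1/2$ |
| Chordal flag-median [9] | no finite factor | all ranks | fails at $1/3$ |
| **Nested-Median** | $92$ | all ranks | $<1/2$, unknown |
| **Frame-Median** | $5(1+\Lambda)$ | all columns | $<1/2$, known |

At one fixed rank, [2] has a smaller constant than Theorem 3.3, and the tuned estimators of [4] depend on $\tau$ more favorably than Corollary 5.2. Our gain is that a single basis serves all ranks.

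## VI. PROOFS

### A. Proof of Lemma 3.1

(a) The relation $cP_N\preceq A_r$ is preserved when a vector is appended and when $r$ increases. So $\Gamma=A_r-cP_N\succeq0$ at all times. For $y\in N^\perp$ define
$$y^\top Sy=\min_{x\in N}(x+y)^\top\Gamma(x+y).$$
Here $S\succeq0$ is the generalized Schur complement of $\Gamma$, and a minimizer $x(y)$ can be chosen linear in $y$.

Suppose $S$ has a unit eigenvector $u\in N^\perp$ with eigenvalue at least $c$. Then every $z=x+y$ satisfies $z^\top\Gamma z\ge y^\top Sy\ge c(u^\top z)^2$, so $u$ can be appended. This is also how Round finds its vectors.

Hence $S\prec cI$ at the end of step $r$. For $y\ne0$ and $z=x(y)+y$ we then get
$$z^\top(A_r-cI)z=y^\top Sy-c\|y\|^2<0.$$
These $z$ form, together with $0$, a subspace of dimension $n-\dim N_r$. So at most $\dim N_r$ eigenvalues of $A_r$ are at least $c$. The reverse inequality follows from $cP_{N_r}\preceq A_r$.

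(b) By (a), $SD(V,N_r)^2\le\nu(P_V^\perp A_rP_V^\perp)/c$. Let $k=\dim N_r$. If $k\ge r$, then $F[r]\subseteq N_r$ and (S1) finishes the proof. Otherwise (S3) gives
$$SD(V,F[r])^2\le SD(V,N_r)^2+\nu(I_{r-k}).$$
By (a) and interlacing, the compression of $A_r$ to $V$ has at least $r-k$ eigenvalues below $c$. The compression of $I-B\succeq0$ to $V$ therefore has at least $r-k$ eigenvalues above $1-c/\gamma$. Thus $\nu(P_V(I-B)P_V)\ge(1-c/\gamma)\,\nu(I_{r-k})$. ∎

### B. Proof of Lemma 3.2

Consider step $j$. Write $F=F^{\eta_j}$, and let $H$ and $H'$ be the basis before and after the step.

The $W_r$ increase with $r$, so $H'[r]\subseteq W_r$. Comparing dimensions gives $H'[r]=F[r]$ for $r\in T_j$. In the same way, $H$ agrees with $F^{\eta_{j-1}}$ at all ranks in $T_{j-1}\supseteq T_j$, where $T_1=[R]$. Therefore
$$SD(F[r],H[r])\le\epsilon_j:=\alpha(\eta_{j-1}+\eta_j)\qquad\text{for }r\in T_j.\tag{1}$$

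Now let $r\notin T_j$. Let $a$ be the largest element of $T_j\cup\{0\}$ below $r$, and let $Y=\operatorname{span}(h_{a+1},\dots,h_r)$. We bound the two parts of $H[r]=H[a]\oplus Y$ separately.

- Since $H'[r]\supseteq F[a]$, (1) gives $SD(H'[r],H[a])\le\epsilon_j$.
- Since $W_{a+1}=\dots=W_r$, the space $H'[r]$ contains $P_{W_r}Y$. Hence $SD(H'[r],Y)\le SD(W_r,Y)$. This is zero if $W_r$ is the whole space. Otherwise $W_r=F[b]$ with $b\in T_j$ and $Y\subseteq H[b]$, so it is at most $\epsilon_j$.

By (S3), step $j$ moves each $H[r]$ by at most $\sqrt2\,\epsilon_j$.

Fix $r$, and let $\eta_i\le2w_r$ be its rounded weight. After step $i$ (at the start, if $i=1$), $H[r]=F^{\eta_i}[r]$ is within $\alpha\eta_i$ of $Q_r$. Each scale is at most half the previous one, so $\sum_{j>i}\epsilon_j\le3\alpha\eta_i$. The final distance is at most $(1+3\sqrt2)\alpha\eta_i\le10.5\,\alpha w_r$. ∎

### C. Proofs of Theorem 3.3 and Corollary 3.4

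Fix a scale $\eta$. The index $s(\ell,r)$ is nondecreasing in $r$, so the $A_r$ form a chain. Fix $r$ with $\rho_r\le\eta$.

If $\ell\in G_r$, then $s(\ell,r)=r$ and $SD(Q_r,U_\ell[r])\le\eta$.

If $\ell\notin G_r$ and $s=s(\ell,r)\ge1$, pick $h\in G_s\cap G_r$. This is possible because both sets are majorities. Since $U_h[s]\subseteq U_h[r]$ and $h,\ell\in G_s$,
$$SD(Q_r,U_\ell[s])\le SD(Q_r,U_h[r])+SD(U_h[s],U_\ell[s])\le\rho_r+2\rho_s\le3\eta.$$
Nodes with $s(\ell,r)=0$ contribute nothing to $A_r$. As $|G_r|>L/2$, we obtain
$$\nu(P_{Q_r}^\perp A_rP_{Q_r}^\perp)\le\tfrac12\eta^2+\tfrac12(3\eta)^2=5\eta^2.$$

Let $B$ be the mean of $P_{U_\ell[r]}$ over $\ell\in G_r$. Then $A_r\succeq B/2$, and $\nu(P_{Q_r}(I-B)P_{Q_r})\le\eta^2$ by (S2). Lemma 3.1(b) with $c=2/5$ and $\gamma=1/2$ gives
$$SD(Q_r,F^\eta[r])^2\le12.5\eta^2+5\eta^2\le(4.2\,\eta)^2.$$
By Lemma 3.2, $SD(Q_r,U_{out}[r])\le44.1\rho_r$ for all $r$.

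Now suppose that a majority of the $U_\ell[r]$ lie within $\delta$ of $V$. They are within $2\delta$ of each other, so $\rho_r\le2\delta$. One of these nodes is in $G_r$, so $SD(V,Q_r)\le3\delta$. The total is at most $3\delta+88.2\delta\le92\delta$.

For the corollary, fix $r$. By the Chernoff bound, fewer than $(1/2-\tau)L$ estimates are inaccurate before the attack, except with probability at most $\exp(-L\psi(1/2-\tau,p))$. More than $L/2$ accurate estimates then remain after the attack. Take a union bound over $r$. ∎

### D. Proof of Proposition 3.5

(1) Let the first columns be $e_1,e_2,e_3$. For any $i\ne j$, the second columns can be chosen so that $U_i[2]=U_j[2]=\operatorname{span}(e_i,e_j)$. The first output column is the same in all three cases. Exactness puts it in all three coordinate planes, whose intersection is $\{0\}$.

(2) Let $U_\ell$ be the identity with columns $2\ell-1$ and $2\ell$ rotated by $\pi/4$ in their plane. At each rank $r$, at least two nodes report $\operatorname{span}(e_1,\dots,e_r)$. An exact rule must output $I$ up to column signs, and this is not an input.

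(3) Use the same inputs. Rotate the first two columns of $I$ by an angle $t$ towards $U_1$. The objective becomes $\sqrt2\sin(\pi/4-t)+2\sqrt{1+2\sin^2t}$, whose derivative at $t=0$ is $-1$. So $I$ is not a minimizer. ∎

### E. Proof of Theorem 4.1

*Step 1: the Gram matrix.* For all $\ell,i,j$,
$$u_{\ell,i}^\top u_{\ell,j}-m_i^\top m_j=\tfrac12(u_{\ell,i}+m_i)^\top(u_{\ell,j}-m_j)+\tfrac12(u_{\ell,j}+m_j)^\top(u_{\ell,i}-m_i).$$
Average this over $G_i\cap G_j$, which has at least $L-2f>0$ elements. Since $U_\ell^\top U_\ell=I$, we get $M^\top M=I+Z+Z^\top$. Equivalently,
$$\|(I+Z)x\|^2=\|Mx\|^2+\|Zx\|^2\quad\text{for all }x.\tag{2}$$

*Step 2: orthonormalization.* By (2), $\ker(I+Z)\subseteq\ker M$, so $X(I+Z)=M$. Also by (2), $\|X\|\le1$. Thus $S=(X^\top X)^{1/2}$ satisfies $(I-S)^2\preceq I-S^2$. For $y=(I+Z)e_j$ we have $Xy=m_j$, and so
$$\|U_{out}y-m_j\|^2=\|(I-S)y\|^2\le\|y\|^2-\|m_j\|^2=\|Ze_j\|^2.$$
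Since $\|U_{out}y-u_{out,j}\|=\|Ze_j\|$, it follows that $\|u_{out,j}-m_j\|\le2\|Ze_j\|$.

*Step 3: the columns of $Z$.* By Jensen's inequality,
$$\|M^\top x\|^2\le\frac1{L-f}\sum_{\ell=1}^L\|U_\ell^\top x\|^2\le2\|x\|^2.$$
For $\ell\in G_j$ we have $u_{\ell,j}^\top q_j\ge\sqrt{1-\rho_j^2}$, so $\|m_j\|^2\ge1-\rho_j^2$. The mean of $\|u_{\ell,j}-m_j\|^2$ over $G_j$ equals $1-\|m_j\|^2$, which is at most $\rho_j^2$. Apply Jensen's inequality to each $Z_{ij}$, extend the sum from $G_i\cap G_j$ to $G_j$, and sum over $i$:
$$4\|Ze_j\|^2\le\frac1{L-2f}\sum_{\ell\in G_j}\|(U_\ell+M)^\top(u_{\ell,j}-m_j)\|^2\le(1+\sqrt2)^2\Lambda^2\rho_j^2.$$

*Step 4: conclusion.* As in Sec. VI-C, $\rho_j\le2\delta$ and $SD(v,q_j)\le3\delta$. Hence $\|P_v^\perp u_{\ell,j}\|\le5\delta$ for $\ell\in G_j$, and so $\|P_v^\perp m_j\|\le5\delta$. By Steps 2 and 3,
$$\|P_v^\perp u_{out,j}\|\le5\delta+2(1+\sqrt2)\Lambda\delta\le5(1+\Lambda)\delta.\qquad∎$$

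### F. Proof of Theorem 4.2

Name the standard basis vectors $a_1,\dots,a_k,b_1,\dots,b_k$, and index columns by them. Put $a=\sum_ja_j$ and $b=\sum_ib_i$. For a $k\times k$ matrix $Y$, define the skew-symmetric matrix $\Omega_Y$ by
$$\Omega_Ya_j=\sum_iY_{ij}b_i,\qquad\Omega_Yb_i=-\sum_jY_{ij}a_j.$$
Each node sends the orthogonal matrix $\exp(t\Omega_Y)$ for its own $Y$. We let $t\downarrow0$ with $k$ and $C_0$ fixed.

- For *row node* $i\in[k]$, $Y$ has ones in row $i$ and zeros elsewhere.
- For *column node* $j\in[k]$, $Y$ has zeros in column $j$ and ones elsewhere.

Up to $O(t^2)$, column $a_j$ equals $a_j+tb_i$ at row node $i$, and equals $a_j$ at column node $j$. So $k+1=L-f$ nodes are within $t+O(t^2)$ of the line through $a_j$.

Up to $O(t^2)$, column $b_i$ equals $b_i-ta+ta_j$ at column node $j$, and equals $b_i-ta$ at row node $i$. So $L-f$ nodes are within $t+O(t^2)$ of the line through $b_i-ta$.

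Up to signs, the output columns are therefore $a_j+x_j$ and $b_i-ta+y_i$, with $\|x_j\|,\|y_i\|\le C_0t+O(t^2)$. Their orthogonality gives $t=a_j^\top y_i+b_i^\top x_j+O(t^2)$. Summing over $i$ and $j$,
$$k^2t=\sum_ia^\top y_i+\sum_jb^\top x_j+O(t^2)\le2k^{3/2}C_0t+O(t^2).$$
Hence $C_0\ge\sqrt k/2$. ∎

### G. Proof of Lemma 5.1

Write $A=A_r$, $Q=Q_r$ and $w=w_r$. Since $\operatorname{tr}A=r$, we also have $w=\operatorname{tr}(P_Q(I-A))$. Let $\eta\ge w$ be a scale. We show that $SD_F(Q,F^\eta[r])\le3\eta$.

If $\eta\ge1/2$, Lemma 3.1(b) with $B=A$ and $\gamma=1$ gives $SD_F(Q,F^\eta[r])^2\le4w\le8\eta^2$.

If $\eta\le1/4$, then $\sigma_r(A)\ge1-\eta=c$ and all later eigenvalues are at most $\eta<c$. By Lemma 3.1(a), $N=N_r$ has dimension $r$, so $N=F^\eta[r]$. Let $\Gamma=A-cP_N\succeq0$. Then $\operatorname{tr}(P_Q^\perp\Gamma)\le w\le\eta$ and $\|P_N\Gamma P_N\|\le1-c=\eta$. Therefore
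$$\|P_Q^\perp\Gamma P_N\|_F\le\|P_Q^\perp\Gamma^{1/2}\|_F\,\|\Gamma^{1/2}P_N\|\le\eta.$$
On the other hand, $P_Q^\perp\Gamma P_N=(A-cI)P_Q^\perp P_N$ has Frobenius norm at least $(1-2\eta)SD_F(Q,N)$. So $SD_F(Q,N)\le2\eta$.

Lemma 3.2 now gives $SD_F(Q,H[r])\le31.5w$. Let
$$v=\frac1g\sum_\ell SD_F(V,U_\ell[r])^2=\operatorname{tr}(P_V^\perp A)=\operatorname{tr}(P_V(I-A)).$$
Then $w\le v$, because $Q$ is a top eigenspace. Finally,
$$SD_F(Q,V)\le\|(I-A)P_V\|_F+\|P_Q^\perp A\|_F\le\|P_V^\perp AP_V\|_F+v+w.$$
Adding the two bounds proves the lemma. ∎

### H. Proof of Corollary 5.2

Fix a node and a shared rank, and drop their indices. Let $\Xi=\Phi-\Sigma$ and $P=P_{V_r^*}$. Let $\hat P$ be the projection onto the node's estimate $U_\ell[r]$ before the attack. We use two published bounds.

- [15, Remark 5.40]: for $t\ge0$, with probability at least $1-2e^{-t^2}$, $\|\Xi\|\le CK^2\|\Sigma\|\max(x,x^2)$, where $x=(\sqrt n+t)/\sqrt{\tilde q}$. Since $\tilde q\ge n$, this implies $\mathbb E\|\Xi\|^2\le CK^4\|\Sigma\|^2n/\tilde q$.
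- [16, Theorem 2]: $\|\hat P-P\|_F/\sqrt2=SD_F(V_r^*,U_\ell[r])\le2\sqrt r\,\|\Xi\|/\Delta$.

Part 1 follows from $t=\sqrt n$, a union bound over the nodes, and Theorem 3.3.

For part 2, the two bounds give $\mathbb E\|P^\perp\hat PP\|_F^2\le\mathbb E\,SD_F(V_r^*,U_\ell[r])^2\le C\delta_r^2$. As in [5], the bias is of second order. Indeed, $\Phi$ commutes with $\hat P$ and $\mathbb E\,\Xi=0$, so
$$\Sigma(\mathbb E\hat P)-(\mathbb E\hat P)\Sigma=\mathbb E\big[(\hat P-P)\Xi-\Xi(\hat P-P)\big].$$
In an eigenbasis of $\Sigma$, the left side has entries $(\sigma_i-\sigma_j)(\mathbb E\hat P)_{ij}$. Restricting to $j\le r<i$ gives
$$\|P^\perp(\mathbb E\hat P)P\|_F\le\frac2\Delta\,\mathbb E\big[\|\Xi\|\,\|\hat P-P\|_F\big]\le C\delta_r^2.$$

Let $g=\lfloor L/\tilde L\rfloor\ge L/(2\tilde L)$. By independence and Lemma 5.1, the expected error of a group before the attack is at most $\theta_r=C(\delta_r/\sqrt g+\delta_r^2)$. By Markov's inequality, its error exceeds $10\theta_r$ with probability at most $0.1$.

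By Hoeffding's inequality, fewer than $\tilde L/4$ groups exceed this level, except with probability at most $e^{-0.045\tilde L}\le p/R$. The attack affects at most $f\le\tilde L/4$ groups. So more than half of the groups remain within $10\theta_r$. Apply Theorem 3.3 and take a union bound over $r$. ∎

## VII. CONCLUSIONS

Under any honest majority, all leading subspaces can be aggregated in one basis, each within an absolute constant of its own accuracy. The same holds for individual components with a constant of order $1/\sqrt{1-2\tau}$, and no dimension-free constant has a smaller order. For arbitrary sets of columns, no finite constant exists.

We have not optimized the constant $92$. The two algorithms return different bases, and we do not know whether one basis can satisfy both guarantees.
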